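\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[title]{appendix}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\f}{\bm{f}}
\newcommand{\g}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\im}{\operatorname{Im}}

\title{Lie Bracket Extremum Seeking with Vanishing Inputs:\\ Plants with Dominated Drift and the Critical Frequency\\ for Lossless Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

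\begin{document}
\maketitle

\begin{abstract}
Abdelgalil and Taha gave a fixed-frequency extremum seeking law that reaches the minimum of a static cost with vanishing inputs, without knowing the minimum value. We prove that the same law converges, at all sufficiently high frequencies, on control-affine plants that may be underactuated and open-loop unstable. We assume that the averaged feedback dominates the drift with a margin, a detectability condition, and a finite-type condition that real analytic plants satisfy on compact sets. No growth bounds on the cost are needed. For analytic passive plants we allow the filter to start arbitrarily close to the graph of the cost. For two single-input lossless classes, controllable linear systems and analytic single-well oscillators, we find the critical dither frequency. It is the supremum of the natural frequencies of the plant: above it every solution converges, and below it an open set of solutions stalls away from the minimum.
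\end{abstract}

\section{Introduction}
An extremum seeking controller must minimize a cost of which it sees only the current value \cite{KW}. We are concerned with the designs in which fast sinusoidal inputs excite Lie brackets, so that the closed loop follows a descent direction on average \cite{Durr,Liu}. This approach also applies to unstable plants with unknown control directions \cite{SK13}. In its basic form it gives practical stability: the state keeps oscillating near the minimizer.

The oscillation can be removed by vector fields that vanish at the minimum \cite{GZE,SK14,SD}, also for dynamic plants \cite{GE21}, provided that the minimum value is known. Suttner \cite{Sut} dispensed with this knowledge by adapting the dither on line, so that its frequency is not fixed in advance. Abdelgalil and Taha \cite{AT} obtained exact convergence at a fixed frequency with vanishing inputs, by applying the vector fields of \cite{SD} to the gap between the cost and a decreasing upper bound on it. Their theorem concerns the plant $\dot\x=\bu$, under two-sided power bounds on the gradient and the Hessian of the cost. They simulated an unstable plant with a decreasing minimum value, and left the dynamic case open.

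Later designs with exact convergence use time-varying gains \cite{GE24,YDK}. The result of \cite{YDK} for dynamic plants is local. It uses an exponentially growing demodulation signal, and assumes a nondegenerate Hessian and a plant that is exponentially stable for each frozen parameter. The scheme of \cite{PE} attenuates the oscillation, and those of \cite{AP,GD} admit unstable plants, but their conclusions are practical stability.

This paper extends the theorem of \cite{AT} to plants with drift, without changing the control law. Theorem~\ref{T1} allows unknown state-dependent control vector fields, fewer inputs than states, and a decreasing offset in the cost. The drift may be unstable if the averaged feedback dominates it. Detectability and a finite-type condition replace the growth bounds. The theorem covers both the static case and the simulated plant of \cite{AT}, and gives rates under a \L ojasiewicz inequality. We then ask how fast the dither has to be, a question that high-frequency averaging does not settle. Theorems~\ref{T2} and~\ref{T3} give sufficient conditions for analytic passive plants and an obstruction for single-input lossless ones. The two meet in Corollary~\ref{C}, which identifies the critical frequency for controllable linear lossless systems and single-well oscillators. We know of no earlier determination of a critical frequency for this law.

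\section{Main Theorems}
\textbf{Notations}: Vectors are set in bold, $|\cdot|$ is the Euclidean or induced norm, and $i$ is the imaginary unit. The derivative along a vector field $\f$ is $L_{\f}$; it acts on vector-valued maps componentwise.

Let $D\subset\R^n$ be open. Some coordinates may be angles, which changes nothing in the proofs. Consider the plant
\begin{equation}\label{plant}
\dot\x=\f_0(\x)+\sum_{j=1}^m\f_j(\x)u_j ,
\end{equation}
with $\f_0,\dots,\f_m$ of class $C^2$. The cost $J\in C^3(D;\R)$ attains its minimum $J^*$. The only measurement is $J(\x)+c(t)$, where the offset $c$ is $C^1$, nonincreasing, and tends to zero. Put
\[
\tilde J=J-J^*,\qquad \cL_s=\{\x\in D\mid \tilde J(\x)\le s\},\qquad \g=(L_{\f_1}J,\dots,L_{\f_m}J),\qquad \bxi_k=L_{\f_0}^k\g .
\]
A \emph{free motion} is a solution of $\dot\x=\f_0(\x)$, and $\Phi_t$ is the corresponding flow. A \emph{steady motion} is a free motion that is defined on all of $\R$, stays in a compact subset of $D$, and keeps $J$ equal to a constant larger than $J^*$. We call the plant \emph{analytic} if $J,\f_0,\dots,\f_m$ are real analytic.

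\begin{assum}\label{A1}
(a) There is $\rho\in[0,1)$ such that $L_{\f_0}J\le\rho|\g|^2$ on $D$. (b) There is no steady motion along which $\g$ vanishes identically.
\end{assum}

Part (a) is a nonstrict relative of the strong $L_gV$ condition used in \cite{SK13}. The plant is \emph{passive} if one can take $\rho=0$, and \emph{lossless} if $L_{\f_0}J\equiv0$. Part (b) is the detectability condition of damping control \cite{BIW,JQ}.

\begin{assum}[Finite type]\label{A2}
There are $N\ge1$ and $L\ge0$ such that $\bxi=(\bxi_0,\dots,\bxi_{N-1})$ is $C^1$ and $|\bxi_N|\le L|\bxi|$ on $D$.
\end{assum}

This holds with $N=1$ when $\f_0=0$. It holds for every analytic plant once $D$ is replaced by a relatively compact open subset (Lemma~\ref{Lan}). Under Assumption~\ref{A2}, Lemma~\ref{Lq} provides a positive definite quadratic form $q=\bxi^\top P\bxi$ and a constant $C_0$ with
\begin{equation}\label{q}
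L_{\f_0}q\le-5q+C_0|\g|^2 .
\end{equation}
The function $q$ is used only in the analysis. Given $J_0,y_0>0$ and $\epsilon\ge0$, define
\[
\Delta_\epsilon=\big\{(\x,y)\in D\times(0,\infty)\ \big|\ \tilde J(\x)\le J_0+\epsilon,\ \ q(\x)\le(y_0+\epsilon)\,y\big\}.
\]

Fix distinct positive integers $\omega_1,\dots,\omega_m$, and let $\Omega_j=2\pi\omega_j\omega$ with $\omega>0$. After its sine and cosine terms are combined, the control law of \cite{AT} reads
\begin{equation}\label{law}
u_j=\sqrt{2\Omega_j\,y}\,\cos(\Omega_jt-\log y),\qquad \dot z=-y,\qquad y=z-J(\x)-c(t).
\end{equation}
Solutions are always taken in the region $y>0$. We say that a solution of \eqref{plant}, \eqref{law} \emph{converges} if it exists on $[0,\infty)$ and
\[
z(t)\to J^*,\qquad J(\x(t))\to J^*,\qquad \bu(t)\to0 .
\]
When $\x(t)$ stays in a compact subset of $D$, as it does below, it then approaches the set of minimizers.

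\begin{thm}\label{T1}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $J_0,z_0,\epsilon>0$ with $\cL_{J_0+\epsilon}$ compact. For every sufficiently large $y_0$ there is $\omega^*$, independent of $c$, such that the following hold whenever $\omega>\omega^*$, $(\x(0),y(0))\in\Delta_0$ and $z(0)\le J^*+z_0$.
\begin{enumerate}[label=(\arabic*)]
\item The solution exists on $[0,\infty)$, and $(\x(t),y(t))\in\Delta_\epsilon$ for all $t\ge0$.
\item The solution converges.
\item Suppose also that $c\equiv0$ and $|\bxi|^2\ge\kappa\tilde J^\alpha$ on $\cL_{J_0+\epsilon}$, with $\kappa>0$ and $\alpha\ge1$. Then $z-J^*$, $\tilde J(\x)$ and $|\bu|^2$ decay exponentially if $\alpha=1$, and are $O(t^{-1/(\alpha-1)})$ if $\alpha>1$.
\end{enumerate}
\end{thm}

For passive plants the constraint $q\le y_0y$ on the initial condition can be dropped, and in two cases the frequency condition is explicit.

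\begin{thm}\label{T2}
Let the plant be analytic and satisfy Assumption~\ref{A1} with $\rho=0$, and let $\cL_{z_0}$ be compact. For every $\omega>0$, all solutions with $y(0)>0$ and $z(0)\le J^*+z_0$ exist on $[0,\infty)$. All of them converge in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item $\omega>\omega^*$, where $\omega^*$ depends only on the plant, the cost $J$, $z_0$ and the $\omega_j$.
\item There is a finite set $\Lambda\subset[-\nu,\nu]$ such that, along every steady motion in $\cL_{z_0}$, the components of $\g$ are linear combinations of $e^{i\lambda t}$, $\lambda\in\Lambda$. Moreover $\min_j\Omega_j>\nu$, and $\Omega_j-\Omega_k\notin\Lambda-\Lambda$ for $j\ne k$.
\item $m=1$, and every steady motion in $\cL_{z_0}$ satisfies $\liminf_{T\to\infty}\pi Z(T)/T<\Omega_1$. Here $Z(T)$ is the number of zeros of $g_1$ along the motion on $[0,T]$, counted with multiplicity.
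\end{enumerate}
\end{thm}

The next theorem shows that the count of zeros in (iii) reflects a real obstruction.

\begin{thm}\label{T3}
Let the plant be analytic and lossless and satisfy Assumption~\ref{A1}, with $m=1$, $D=\R^n$, $J$ proper and $c\equiv0$. Let $I\in C^1(\R^n;\R)$ satisfy $L_{\f_0}I\equiv0$ (the choice $I\equiv0$ is allowed), and let $E>J^*$ be such that $\cS=\{J=E,\ I=0\}$ is nonempty. Suppose that there are $T>0$ and an integer $k$ with $\pi(k-1)>\Omega_1T$, such that $g_1$ changes sign at least $k$ times in $(0,T)$ along every free motion starting in $\cS$. Then, for a nonempty open set of initial conditions with $y(0)>0$, the input decays exponentially and $\lim_{t\to\infty}J(\x(t))>J^*$.
\end{thm}

\begin{cor}[Critical frequency]\label{C}
Let $m=1$ and $c\equiv0$, and consider either of the following plants.
\begin{enumerate}[label=(\alph*)]
\item $\dot\x=A\x+\bm bu$ and $J=J^*+\frac12\x^\top M\x$, where $M$ is positive definite, $A^\top M+MA=0$ and $(A,\bm b)$ is controllable. Let $\nu^*$ be the spectral radius of $A$.
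\item $\dot x_1=x_2$, $\dot x_2=-V'(x_1)+bu$ and $J=\frac12x_2^2+V(x_1)$, where $b\ne0$ and $V$ is analytic, tends to $+\infty$ at $\pm\infty$, and has one critical point. Let $\nu^*=\sup_{E>J^*}2\pi/T_E$, where $T_E$ is the period of the free motion with $J=E$.
\end{enumerate}
If $\Omega_1>\nu^*$, every solution with $y(0)>0$ converges. If $\Omega_1<\nu^*$, then $\lim J(\x(t))>J^*$ for a nonempty open set of initial conditions.
\end{cor}

\begin{proof}
All four statements are proved in Appendix~B, from the lemmas of Appendix~A.
\end{proof}

\begin{rem}
The setting of \cite{AT} is $\dot\x=\bu$ and $c\equiv0$. There $\g=\nabla J$, $\rho=0$ and $N=1$, and our assumptions say only that every critical point of $J$ is a minimizer. Under the gradient bounds of \cite{AT}, $q$ is comparable on $\cL_{J_0+\epsilon}$ to the numerator in their third constraint. Theorem~\ref{T1} therefore recovers their theorem, with $q$ in place of that numerator, and item (3) adds a rate. Their Hessian bounds are not used.
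\end{rem}

\begin{rem}
The range $\rho<1$ in Theorem~\ref{T1} cannot be enlarged. Let $c\equiv0$. As $\omega\to\infty$, solutions tend to those of the averaged system $\dot\x=\f_0-\sum_jg_j\f_j$, $\dot z=-y$, uniformly on compact time intervals on which the latter exist in $y>0$ \cite{Durr,Liu}. If $L_{\f_0}J>|\g|^2$ at a point $\x_0$, the averaged cost increases from $\x_0$, so item (1) fails for $J_0=\tilde J(\x_0)$ and small $\epsilon$. The plant $\dot x=x+u$, $J=x^2/2$ has $\rho=1$. Its averaged solutions have $x$ constant and $y\to0$, so item (1) fails again. A larger $\rho$ can still be handled by multiplying $\bu$ by a constant $\sqrt\gamma$ with $\gamma>\rho$, since this replaces $\g$ by $\sqrt\gamma\,\g$.
\end{rem}

\section{Examples}
\begin{exmp}
The plant simulated in \cite{AT} is $\dot{\bm e}=A(t)\bm e+B\bu$, with $\bm e=\x-\x^*$ and
\[
A(t)=\begin{bmatrix}\cos^2t&\sin^2t\\-\sin^2t&\cos^2t\end{bmatrix},\qquad
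B=\begin{bmatrix}1&1\\-1&1\end{bmatrix},\qquad J=5+\tfrac32|\bm e|^2,\qquad c=5e^{-t}.
\]
Adjoin $t$ modulo $2\pi$ as a state. Then $\g=3B^\top\bm e$, $|\g|^2=18|\bm e|^2$, $L_{\f_0}J=3|\bm e|^2\cos^2t$ and $|L_{\f_0}\g|\le|\g|$. Both assumptions hold, with $\rho=1/6$ and $N=1$. Theorem~\ref{T1} proves the convergence seen in that simulation for all sufficiently large $\omega$. It makes no claim about the particular value $\omega=4$ used there.
\end{exmp}

\begin{exmp}
The van der Pol oscillator $\dot x_1=x_2$, $\dot x_2=-x_1+\mu(1-x_1^2)x_2+bu$, with $0<\mu<b^2$, is unstable and underactuated. Take $J=J^*+\frac12|\x|^2$. Then $g_1=bx_2$ and $\rho=\mu/b^2$. On bounded sets $|\x|\le C|(\xi_0,\xi_1)|$ and $|\xi_2|\le C|\x|$, so the assumptions hold there with $N=2$ and $\alpha=1$. For large $\omega$, the state and the input decay exponentially, whatever the value of $J^*$ and the sign of $b$.
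\end{exmp}

\begin{exmp}
For a detectable passive linear plant with positive definite quadratic cost and any number of inputs, Theorem~\ref{T2}(ii) applies with $\nu$ the largest undamped natural frequency. In particular every $\omega>\nu/\pi$ gives global convergence.

In Corollary~\ref{C}(b), the potential $V=\sqrt{1+x_1^2}$ has $\nu^*=1$. Indeed, the polar angle turns at the rate $(x_2^2+x_1V')/|\x|^2\le1$, which tends to $1$ at the origin. For $V=x_1^4$, the period is proportional to $E^{-1/4}$ and $\nu^*=\infty$. No frequency then works globally, so $\omega^*$ in Theorem~\ref{T2}(i) must in general depend on $z_0$.
\end{exmp}

\section{Conclusion and Future Work}
The law \eqref{law} reaches an unknown minimum value with vanishing inputs on detectable plants of finite type whose drift is dominated by the averaged feedback. On the two lossless classes of Corollary~\ref{C}, the boundary between global convergence and stalling is the supremum of the natural frequencies. We have not decided the case $\Omega_1=\nu^*$, and we do not know the critical frequency when $\rho>0$. Measurement noise and increasing offsets can drive $y$ to zero, and would call for a modified law.

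\begin{appendices}
\section{Preliminary Results}
Throughout the appendices we write
\[
r=\sqrt y,\qquad \varphi=\log y,\qquad a_j=\sqrt{2\Omega_j},\qquad \theta_j=\Omega_jt-\varphi,
\]
so that $u_j=a_jr\cos\theta_j$. Under Assumption~\ref{A1}(a), the quantities $d_0=\rho|\g|^2-L_{\f_0}J$ and $d=d_0-\dot c$ are nonnegative, and
\begin{equation}\label{ydot}
\dot y=-y-\rho|\g|^2+d-\g\cdot\bu .
\end{equation}

The first two lemmas use standard tools of observability theory: the ascending chain argument \cite{GK} and the high-gain scaling of \cite{GHO}.

\begin{lem}\label{Lan}
Let the plant be analytic and let $\cK\subset D$ be compact. There are $N\ge1$ and constants $L_k$ such that $|\bxi_k|\le L_k|(\bxi_0,\dots,\bxi_{N-1})|$ on $\cK$ for all $k\ge0$.
\end{lem}
\begin{proof}
The ring of germs of analytic functions at a point is Noetherian. Hence each point has a neighborhood on which $\bxi_{N'}=\sum_{k<N'}A_k\bxi_k$ for some $N'\ge1$ and analytic matrices $A_k$. Applying $L_{\f_0}$ and substituting this identity repeatedly gives such a representation of every $\bxi_k$, $k\ge N'$, on the same neighborhood. Cover $\cK$ by finitely many compact subsets of these neighborhoods, and let $N$ be the largest $N'$.
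\end{proof}

\begin{lem}\label{Lq}
Under Assumption~\ref{A2}, some positive definite quadratic form $q$ in $\bxi$ satisfies \eqref{q}.
\end{lem}
\begin{proof}
Let $A$ be the block shift $(\bz_0,\dots,\bz_{N-1})\mapsto(\bz_1,\dots,\bz_{N-1},0)$, and let $\Pi\bz=\bz_0$. The pair $(\Pi,A)$ is observable. So there are $H$ and a positive definite $P_0$ with $P_0(A-H\Pi)+(A-H\Pi)^\top P_0=-2\,\mathrm{Id}$, and then
\[
2\bz^\top P_0A\bz\le-|\bz|^2+|P_0H|^2|\bz_0|^2 .
\]
For $\mu\ge1$ put $\bz_k=\mu^{-k}\bxi_k$ and $q=\bz^\top P_0\bz$. We have $|L_{\f_0}\bz-\mu A\bz|=\mu^{1-N}|\bxi_N|\le L|\bz|$. Therefore
\[
L_{\f_0}q\le-(\mu-2L|P_0|)|\bz|^2+\mu|P_0H|^2|\g|^2 ,
\]
and it suffices to take $\mu\ge(2L+5)|P_0|$.
\end{proof}

\begin{lem}\label{Llim}
Suppose a solution exists on $[0,\infty)$ and $\x$ stays in a compact set $\cK\subset D$. Then $y\to0$ and $\bu\to0$, and $z$ and $J(\x)$ have a common limit $z_\infty\ge J^*$. Every sequence $t_\ell\to\infty$ has a subsequence along which $\x(t_\ell+\cdot)$ converges, locally uniformly on $\R$, to a free motion in $\cK$ with $J\equiv z_\infty$.
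\end{lem}
\begin{proof}
Since $\dot z=-y<0$ and $z-J^*\ge y$, the function $z$ converges, and $y$ is bounded and integrable. Thus $\bu$ and $\dot\x$ are bounded, and $\dot y=-y-\nabla J\cdot\dot\x-\dot c$ is bounded below. A positive integrable function whose derivative is bounded below tends to zero. So $y\to0$, $\bu\to0$ and $J(\x)=z-y-c\to z_\infty$. The last claim follows from the Arzel\`a--Ascoli theorem and the integral form of \eqref{plant}.
\end{proof}

The next lemma uses the integration by parts that underlies Lie bracket averaging \cite{AT,Durr,Liu,Sut}. Its remainders are measured against $y+d$, because $d/y$ need not be bounded.

\begin{lem}\label{Lav}
In the setting of Theorem~\ref{T1}, there is a constant $C_1$, independent of $y_0$, with the following property for all sufficiently large $\omega$. On any time interval on which $(\x,y)\in\Delta_\epsilon$ and $z\le J^*+z_0$, there are $C^1$ functions $S$ and $\hat q$ of time such that
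\begin{align}
\g\cdot\bu&=-|\g|^2+\dot S+O\Big(\frac{y+d}{\sqrt\omega}\Big),& S&=O\Big(\frac y{\sqrt\omega}\Big),\label{av1}\\
\dot{\hat q}&\le-4\hat q+C_1(|\g|^2+y)+O\Big(\frac{y+d}{\sqrt\omega}\Big),& \hat q&=q(\x)+O\Big(\frac y{\sqrt\omega}\Big).\label{av2}
\end{align}
The constants in $O(\cdot)$ and the lower bound on $\omega$ may depend on $y_0$. They do not depend on $\omega$, $c$, the solution or the interval.
\end{lem}
\begin{proof}
Let $\omega\ge1$. The ratios $a_k/a_j$ do not depend on $\omega$. On the interval we have $y\le z_0$, and $|\g|+|L_{\f_0}\g|=O(r)$ because $q=O(y)$. Hence $\dot\x=O(\sqrt\omega)$ and $\dot\g=O(\sqrt\omega\,r)$, and \eqref{ydot} gives
\begin{equation}\label{phidot}
\dot\varphi=-\frac1r\sum_ka_kg_k\cos\theta_k+O\Big(1+\frac dy\Big)=O\Big(\sqrt\omega+\frac dy\Big).
\end{equation}
Put $U_j=(2r/a_j)\sin\theta_j$. Then
\begin{equation}\label{Udot}
\dot U_j=u_j+\frac r{a_j}(\sin\theta_j-2\cos\theta_j)\,\dot\varphi .
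\end{equation}

\emph{Proof of \eqref{av1}.} Insert \eqref{phidot}, \eqref{Udot} and $\dot g_j=L_{\f_0}g_j+\sum_ku_kL_{\f_k}g_j$ into the derivative of $\g\cdot\bU$. This yields
\[
\g\cdot\bu=\frac{\mathrm d}{\mathrm dt}(\g\cdot\bU)+F+O\Big(\frac{y+d}{\sqrt\omega}\Big),
\]
where
\[
F=\sum_{j,k}\frac{a_k}{a_j}\cos\theta_k\Big[(g_jg_k-2yL_{\f_k}g_j)\sin\theta_j-2g_jg_k\cos\theta_j\Big].
\]
The $\Omega_j$ are distinct. By the product formulas, $F+|\g|^2$ is therefore a finite sum of terms $R\cos\Theta$ of the following form. The coefficient $R$ is a constant multiple of $g_jg_k$ or of $yL_{\f_k}g_j$, and $\Theta=\theta_j\pm\theta_k+\mathrm{const}$ with $|\Omega_j\pm\Omega_k|\ge2\pi\omega$. Since $L_{\f_k}g_j$ is $C^1$, we have $R=O(y)$ and $|\dot R|+|R\dot\varphi|=O(\sqrt\omega\,y+d)$. Thus
\[
R\cos\Theta=\frac{\mathrm d}{\mathrm dt}\,\frac{R\sin\Theta}{\Omega_j\pm\Omega_k}+O\Big(\frac{y+d}{\sqrt\omega}\Big).
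\]
Let $S$ be the sum of $\g\cdot\bU$ and all the fractions $R\sin\Theta/(\Omega_j\pm\Omega_k)$.

\emph{Proof of \eqref{av2}.} Here $C$ denotes constants independent of $y_0$ and $\omega$. Put $\hat\x=\x-\sum_jU_j\f_j(\x)$ and $\hat q=q(\hat\x)$. Then $|\hat\x-\x|\le Cr/\sqrt\omega$. For large $\omega$, the segment from $\x$ to $\hat\x$ lies in a fixed compact neighborhood of $\cL_{J_0+\epsilon}$ in $D$. Since $\sqrt q$ is a norm of the $C^1$ map $\bxi$, we get $|\sqrt{\hat q}-\sqrt{q(\x)}|\le Cr/\sqrt\omega$. This gives $\sqrt{\hat q}=O(r)$ and the second part of \eqref{av2}. Next,
\[
\dot{\hat\x}-\f_0(\hat\x)=\f_0(\x)-\f_0(\hat\x)-\sum_j(\dot U_j-u_j)\f_j-\sum_jU_j\frac{\partial\f_j}{\partial\x}\dot\x .
\]
Use \eqref{phidot}, \eqref{Udot} and $|\dot\x|\le C\sqrt\omega$ to obtain
\[
|\dot{\hat\x}-\f_0(\hat\x)|\le C(|\g|+r)+O\Big(\frac{y+d}{r\sqrt\omega}\Big).
\]
Also $|\nabla q(\hat\x)|\le C\sqrt{\hat q}$ and $|\g(\hat\x)|\le|\g|+Cr$. By \eqref{q},
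\[
\dot{\hat q}\le-5\hat q+C(|\g|^2+y)+C\sqrt{\hat q}\,(|\g|+r)+O\Big(\frac{y+d}{\sqrt\omega}\Big),
\]
and Young's inequality finishes the proof.
\end{proof}

When $y$ is much smaller than $|\g|^2/\omega$, averaging is no longer valid. The phase $\varphi$ then obeys a locking equation of Adler's type \cite{Adler}, and follows the argument of a complex signal. We need to know how much phase can be lost at the zeros of that signal.

Let $\Gamma\not\equiv0$ be complex-valued and analytic near $[0,T]$. Let $Z_\Gamma(t)$ be the number of its zeros in $[0,t]$, counted with multiplicity, and define
\[
W_\Gamma(t)=\int_0^t\im\frac{\dot\Gamma}{\Gamma}\,\mathrm ds-\pi Z_\Gamma(t).
\]
Factoring out the real zeros shows that the integrand extends analytically across them. It also shows that, for some constant $\vartheta_0$, the number $\vartheta_0+W_\Gamma(t)$ is an argument of $\Gamma(t)$ whenever $\Gamma(t)\ne0$.

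\begin{lem}\label{Llock}
Let $\Gamma_\ell\to\Gamma$ in $C^k([0,T])$ for every $k$. Let $\varphi_\ell\in C^1([0,T_\ell])$, with $T_\ell\le T$, satisfy
\[
\dot\varphi_\ell\ge-C+K_\ell(t)\im\big(\Gamma_\ell e^{-i\varphi_\ell}\big),
\]
where $C\ge0$ is fixed and $\inf_tK_\ell(t)\to\infty$. Then, for all large $\ell$,
\[
\varphi_\ell(t)-\varphi_\ell(0)\ge\inf_{[0,T]}W_\Gamma-3\pi\quad\text{on }[0,T_\ell],
\]
and $\varphi_\ell(T)-\varphi_\ell(0)\ge W_\Gamma(T)-3\pi$ if $T_\ell=T$.
\end{lem}
\begin{proof}
Put $\vartheta=\vartheta_0+W_\Gamma$ and $\vartheta(0^-)=\vartheta_0$. Adding a multiple of $2\pi$ to $\varphi_\ell$, we may assume $\vartheta_0\le\varphi_\ell(0)<\vartheta_0+2\pi$.

Let $t_0\in[0,T]$ be a zero of $\Gamma$ of order $k$, with leading Taylor coefficient $\gamma$. Define
\[
\beta_j(t)=\vartheta(t_0^-)-\frac\pi2-j\pi-(C+1)(t-t_0),\qquad j=0,\dots,k,
\]
and put $p=\im(\Gamma e^{-i\beta_0})$ and $p_\ell=\im(\Gamma_\ell e^{-i\beta_0})$. Since $e^{i\vartheta(t_0^-)}=(-1)^k\gamma/|\gamma|$, we have $(-1)^kp^{(k)}(t_0)=k!\,|\gamma|>0$.

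Surround each zero by the interval $[t_0-\eta,t_0+\eta]\cap[0,T]$. Choose $\eta$ so small that these intervals are disjoint, $(C+1)\eta<\pi/16$, $\vartheta$ varies by less than $\pi/16$ on each side of $t_0$, and $(-1)^kp^{(k)}>0$ on the interval. For large $\ell$, also $(-1)^kp_\ell^{(k)}>0$ there. These intervals and the closed gaps that remain cover $[0,T]$. We treat the two kinds separately; all claims are understood up to time $T_\ell$.

\emph{On a gap $[s,s']$: if $\varphi_\ell(s)\ge\vartheta(s)-3\pi/4$, then $\varphi_\ell\ge\vartheta-3\pi/4$ throughout, and $\varphi_\ell(s')\ge\vartheta(s')-\pi/4$.} Let $\beta=\vartheta-\delta$, where $\delta$ decreases linearly from $3\pi/4$ to $\pi/4$. Then $\im(\Gamma e^{-i\beta})=|\Gamma|\sin\delta$ has a positive lower bound. For large $\ell$, we therefore have $\dot\varphi_\ell>\dot\beta$ whenever $\varphi_\ell=\beta$. Hence $\varphi_\ell\ge\beta$.

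\emph{On the interval $[s,s']$ around $t_0$: if $\varphi_\ell(s)\ge\vartheta(s^-)-\pi/4$, then $\varphi_\ell\ge\vartheta(t_0)-9\pi/16$ throughout, and $\varphi_\ell(s')\ge\vartheta(s')-3\pi/4$.} The hypothesis gives $\varphi_\ell(s)>\beta_0(s)$. Suppose that $\varphi_\ell$ meets $\beta_k$, and let $\tau_0<\dots<\tau_k$ be the first times at which it meets $\beta_0,\dots,\beta_k$. At $\tau_j$ we have $\dot\varphi_\ell\le-(C+1)$, which forces $(-1)^jp_\ell(\tau_j)<0$. Every term of the divided difference
\[
\sum_{j=0}^k\frac{p_\ell(\tau_j)}{\prod_{j'\ne j}(\tau_j-\tau_{j'})}
\]
then has sign $-(-1)^k$. But this sum equals $p_\ell^{(k)}(\tau)/k!$ for some $\tau\in[s,s']$, which has sign $(-1)^k$. This contradiction shows that $\varphi_\ell>\beta_k$. Both conclusions follow, since $\vartheta(t_0)=\vartheta(t_0^-)-k\pi$.

The hypothesis of either claim holds at time $0$, and each claim supplies the hypothesis of the next. Thus $\varphi_\ell\ge\inf\vartheta-\pi$ on $[0,T_\ell]$, and $\varphi_\ell(T)\ge\vartheta(T)-\pi$ if $T_\ell=T$. Now subtract $\varphi_\ell(0)<\vartheta_0+2\pi$.
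\end{proof}

The last lemma is an elementary case of the theory of mean motion \cite{JT}.

\begin{lem}\label{Lmm}
Let $\Gamma(t)=\sum_jp_j(t)e^{i\lambda_jt}$ be a nonempty finite sum, with nonzero polynomials $p_j$ and $0<\lambda_1<\lambda_2<\cdots$. Then $\sup_{T>0}W_\Gamma(T)=\infty$.
\end{lem}
\begin{proof}
Let $R=\sum_j(1+\deg p_j)$. Take $0<s<T$ such that no complex zero of $\Gamma$ has real part $s$ or $T$; this excludes only countably many values. The real or the imaginary part of $v\mapsto\Gamma(s+iv)$ is a nonzero function $\sum_j\tilde p_j(v)e^{-\lambda_jv}$, with real polynomials satisfying $\deg\tilde p_j\le\deg p_j$. By Rolle's theorem and induction, it has fewer than $R$ real zeros. Between them $\Gamma$ stays in a half-plane. So $\arg\Gamma$ changes by at most $\pi R$ along any vertical segment over $s$, and likewise over $T$.

As $v\to\infty$, we have $\Gamma(t+iv)=p_1(t+iv)e^{i\lambda_1(t+iv)}(1+o(1))$ uniformly for $t\in[s,T]$. Hence the argument increases by $\lambda_1(T-s)+o(1)$ from $s+iv$ to $T+iv$.

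Apply the argument principle to the rectangle $[s,T]\times[0,v]$, with its base indented above the real zeros. As the indentations shrink, the change of argument along the base tends to $W_\Gamma(T)-W_\Gamma(s)$. The number of enclosed zeros is nonnegative, so $W_\Gamma(T)-W_\Gamma(s)\ge\lambda_1(T-s)-2\pi R$.
\end{proof}

\section{Proof of Main Theorems}
\begin{proof}[Proof of Theorem~\ref{T1}]
As in \cite{AT}, we bound a ratio with denominator $y$. The numerator here is $q$, which also accounts for the derivatives of $\g$ along the drift.

Let $y_0\ge C_1/(1-\rho)$ and $\bar y=y_0+\epsilon/2$. Let $[0,t_1)$ be the largest interval of this form on which the solution exists and lies in $\Delta_\epsilon$. Then $t_1>0$, and Lemma~\ref{Lav} applies on $[0,t_1)$ because $z$ decreases. Each requirement below that $\omega$ be large is independent of the solution, of $c$ and of $t_1$.

Put $\hat y=y+S$. For large $\omega$ we have $|S|\le y/4$, and \eqref{ydot} and \eqref{av1} give
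\begin{equation}\label{yhat}
\dot{\hat y}=-y+(1-\rho)|\g|^2+d+O\Big(\frac{y+d}{\sqrt\omega}\Big)\ge-2\hat y .
\end{equation}
So $y$ is bounded away from zero on bounded subintervals of $[0,t_1)$.

Next let $Q=\hat q-\bar y\hat y$. By \eqref{av2}, \eqref{yhat} and $\bar y(1-\rho)\ge C_1$,
\begin{align*}
\dot Q+4Q&\le C_1(|\g|^2+y)-\bar y\big(3y+(1-\rho)|\g|^2+d\big)+O\Big(\frac{y+d}{\sqrt\omega}\Big)\\
&\le-\bar y(2y+d)+O\Big(\frac{y+d}{\sqrt\omega}\Big)\le0
\end{align*}
for large $\omega$. Also $Q(0)\le(-\epsilon/2+O(\omega^{-1/2}))\,y(0)\le0$. Hence $Q\le0$ on $[0,t_1)$, and for large $\omega$
\begin{equation}\label{cone}
q(\x)\le\big(\bar y+O(\omega^{-1/2})\big)y\le(y_0+3\epsilon/4)\,y .
\end{equation}

Finally, \eqref{av1} and $d=d_0+|\dot c|$ give, for large $\omega$,
\[
\frac{\mathrm d}{\mathrm dt}\big(J(\x)-S\big)=-(1-\rho)|\g|^2-d_0+O\Big(\frac{y+d_0+|\dot c|}{\sqrt\omega}\Big)\le O\Big(\frac{y+|\dot c|}{\sqrt\omega}\Big).
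\]
We have $\int y\le z_0$, $\int|\dot c|\le c(0)\le z_0$ and $S=O(\omega^{-1/2})$. Therefore $\tilde J(\x)\le J_0+\epsilon/2$ on $[0,t_1)$ for large $\omega$.

If $t_1$ were finite, these bounds would keep $(\x,y)$ in a compact subset of the interior of $\Delta_\epsilon$. The solution would then continue in $\Delta_\epsilon$ beyond $t_1$. This proves (1).

Now apply Lemma~\ref{Llim}. Since $y\to0$, \eqref{cone} gives $\g(\x(t))\to0$. A limiting free motion thus has $\g\equiv0$ and $J\equiv z_\infty$. Assumption~\ref{A1}(b) forces $z_\infty=J^*$, which proves (2).

For (3), the hypothesis and \eqref{cone} give $\tilde J\le Cy^{1/\alpha}$. Since $y\le z_0$, the function $\tilde z=z-J^*=y+\tilde J$ satisfies $\tilde z\le C'y^{1/\alpha}$. Hence $\dot{\tilde z}=-y\le-(\tilde z/C')^\alpha$, which gives the stated decay of $\tilde z$. It remains to note that $\tilde J\le\tilde z$ and $|\bu|^2\le2\tilde z\sum_j\Omega_j$.
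\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Since $J(\x)<z\le z(0)$, the state stays in $\cL_{z_0}$. This set is also forward invariant under $\Phi_t$. For a path $\x(\cdot)$ define
\[
G[\x](t)=-i\sum_ja_jg_j(\x(t))e^{i\Omega_jt}.
\]
Then $\g\cdot\bu=-r\im(G[\x]e^{-i\varphi})$, and \eqref{ydot} with $\rho=0$ gives
\begin{equation}\label{adler}
\dot\varphi\ge-1+\frac1r\im\big(G[\x]e^{-i\varphi}\big).
\end{equation}
Call $s$ a \emph{record time} if $y(t)\le y(s)$ for all later $t$. If $y$ tends to zero at the end of the interval of existence, then record times accumulate at that end.

\emph{Step 1: existence for all time.} Suppose that the maximal interval is $[0,t_e)$ with $t_e<\infty$. Then $\x$ and $z$ have limits at $t_e$, and $y\to0$ by maximality. Let $\bar\x$ be the free motion with $\bar\x(t_e)=\x(t_e^-)$. The function $\Gamma=G[\bar\x]$ is analytic near $t_e$. Gronwall's inequality, applied backward in time, gives $|G[\x](t)-\Gamma(t)|\le C\int_t^{t_e}r$ near $t_e$.

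Choose a record time $s$ so close to $t_e$ that $t_e-s\le1$, $Ce^{2\pi}(t_e-s)\le1$, and the analytic function $p(t)=\im(\Gamma(t)e^{3it})$ does not change sign on $[s,t_e]$. Let $s'$ be the first later time at which $\varphi=\varphi(s)-4\pi$. On $[s,s']$ we have $r\ge e^{-2\pi}r(s)$, so \eqref{adler} yields
\[
\dot\varphi\ge-2+\frac1r\im(\Gamma e^{-i\varphi}).
\]
On the line $\varphi=k\pi-3t$, the last term equals $(-1)^kp(t)/r$. This is nonnegative for all even $k$ or for all odd $k$. The corresponding lines are $2\pi$ apart and cannot be crossed downward. Hence $\varphi(s')\ge\varphi(s)-2\pi-3$, a contradiction.

\emph{Step 2: cases (ii) and (iii).} By Lemma~\ref{Llim}, it suffices to exclude $z_\infty>J^*$. Assume this inequality and take record times $t_\ell\to\infty$. Along a subsequence, $\x(t_\ell+\cdot)$ tends to a steady motion $\bar\x$, and $e^{i\Omega_jt_\ell}\to e^{i\chi_j}$ for each $j$. Then
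\[
\Gamma_\ell(t)=-i\sum_ja_jg_j\big(\Phi_t\x(t_\ell)\big)e^{i\Omega_j(t_\ell+t)}\ \longrightarrow\ \Gamma(t)=-i\sum_ja_jg_j(\bar\x(t))e^{i(\Omega_jt+\chi_j)}
\]
with all derivatives, uniformly on bounded subsets of $[0,\infty)$. By Assumption~\ref{A1}(b), the analytic function $\g(\bar\x(\cdot))$ is not identically zero.

In case (ii), the numbers $\Omega_j+\lambda$, $\lambda\in\Lambda$, are positive and pairwise distinct. So $\Gamma\not\equiv0$, and Lemma~\ref{Lmm} applies. In case (iii), $W_\Gamma(T)=\Omega_1T-\pi Z(T)$ is unbounded above. In both cases we can fix $T$ with $W_\Gamma(T)>3\pi$.

Put $M=4\pi-\inf_{[0,T]}W_\Gamma>0$ and $\varphi_\ell(t)=\varphi(t_\ell+t)$. Let $T_\ell$ be the first time in $[0,T]$ at which $\varphi_\ell=\varphi_\ell(0)-M$, or $T_\ell=T$ if there is none. On $[0,T_\ell]$,
\[
e^{-M/2}r(t_\ell)\le r(t_\ell+t)\le r(t_\ell).
\]
By Gronwall's inequality, $|G[\x](t_\ell+t)-\Gamma_\ell(t)|\le Cr(t_\ell)$ there, with $C$ independent of $\ell$. So \eqref{adler} gives the differential inequality of Lemma~\ref{Llock}, with the constant $1+Ce^{M/2}$ and with $K_\ell=1/r\ge1/r(t_\ell)\to\infty$.

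For large $\ell$, the first conclusion of that lemma gives $\varphi_\ell-\varphi_\ell(0)\ge-M+\pi$, so $T_\ell=T$. The second gives $\varphi(t_\ell+T)>\varphi(t_\ell)$. This is impossible for a record time.

\emph{Step 3: case (i).} Take $N$ and $\bxi$ from Lemma~\ref{Lan} with $\cK=\cL_{z_0}$. Along free motions in $\cL_{z_0}$ we have $|\dot\bxi|\le C|\bxi|$. By Assumption~\ref{A1}(b), $\bxi$ therefore has no zero on a steady motion in $\cL_{z_0}$.

Suppose that, for a sequence of values $\omega=w_\ell\to\infty$, there are solutions with $z_\infty>J^*$. For the $\ell$-th solution, there is a sequence of record times along which $r\to0$ while $\x$ tends to a point with $\bxi\ne0$. We can thus choose a record time $t_\ell$ such that, with $\x_\ell=\x(t_\ell)$,
\[
\sigma_\ell:=\max_{k<N}w_\ell^{-k}|\bxi_k(\x_\ell)|\ \ge\ \ell\sqrt{w_\ell}\,r(t_\ell).
\]
Define $\bm h_\ell(\tau)=\g(\Phi_{\tau/w_\ell}\x_\ell)/\sigma_\ell$. Its $k$-th derivative is $w_\ell^{-k}\bxi_k(\Phi_{\tau/w_\ell}\x_\ell)/\sigma_\ell$. At $\tau=0$, the largest norm among the derivatives of order less than $N$ is $1$. For $k\ge N$, Lemma~\ref{Lan} and the bound $|\bxi(\x_\ell)|\le\sqrt N\,w_\ell^{N-1}\sigma_\ell$ show that the $k$-th derivative is $O(w_\ell^{N-1-k})$ on bounded subsets of $[0,\infty)$. So a subsequence of $\bm h_\ell$ converges there, with all derivatives, to a nonzero polynomial. Along a further subsequence,
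\[
\Gamma_\ell(\tau)=-2i\sum_j\sqrt{\pi\omega_j}\,h_{\ell,j}(\tau)\,e^{2\pi i\omega_j(w_\ell t_\ell+\tau)}
\]
converges in the same sense to a function $\Gamma$ of the form in Lemma~\ref{Lmm}.

Put $\varphi_\ell(\tau)=\varphi(t_\ell+\tau/w_\ell)$, and define $T$, $M$ and $T_\ell$ as in Step 2. After $t_\ell$ we have $|\bu|\le C\sqrt{w_\ell}\,r(t_\ell)$. So for a time $T/w_\ell$ the state stays within $Cr(t_\ell)/\sqrt{w_\ell}$ of the free motion from $\x_\ell$. Hence
\[
\big|G[\x](t_\ell+\tau/w_\ell)-\sqrt{w_\ell}\,\sigma_\ell\Gamma_\ell(\tau)\big|\le Cr(t_\ell).
\]
Dividing \eqref{adler} by $w_\ell$ gives the differential inequality of Lemma~\ref{Llock} on $[0,T_\ell]$, with a constant independent of $\ell$ and with $K_\ell=\sigma_\ell/(\sqrt{w_\ell}\,r)\ge\ell$. As in Step 2, this contradicts the choice of $t_\ell$ as a record time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
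Write $g,a,\Omega$ for $g_1,a_1,\Omega_1$. The set $\cS$ is compact. So there are $h>0$ and a neighborhood $\mathcal U$ of $\cS$ with the following property. For each $\x_0\in\mathcal U$, the interval $(0,T)$ contains $k+1$ disjoint intervals of length $h$ on which $|g(\Phi_t\x_0)|\ge2h$, with alternating signs. Since $J$ is proper, we may take $\mathcal U=\{|J-E|+|I|<\eta\}$ with $0<\eta<E-J^*$. We consider only solutions with $\x(0)\in\mathcal U$ and $0<y(0)<1$. They exist for all time by Theorem~\ref{T2}, and remain in a fixed compact set.

For $\psi=\varphi-\Omega t$, the lossless form of \eqref{ydot} is
\[
\dot\psi=-(1+\Omega)-\frac ar\,g\cos\psi .
\]
The levels $\pi/2+\pi\mathbb Z$ can therefore be crossed only downward. In particular $\psi(t)\le\psi(s)+\pi$ for $t\ge s$, and
\begin{equation}\label{window}
y(t)\le e^{\pi+\Omega T}y(s)\qquad\text{for }s\le t\le s+T .
\end{equation}

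Suppose that $\x(s)\in\mathcal U$ and $y(s)\le y_1$, where $y_1$ is a small constant independent of $s$. By \eqref{window} and Gronwall's inequality, $g(\x(s+t))$ has modulus at least $h$ and alternating signs on the $k+1$ intervals. By \eqref{window} again, we may assume that $ah/r\ge K$ on $[s,s+T]$, where $K$ is so large that
\[
\int_{-\pi/2}^{\pi/2}\frac{\mathrm d\psi}{1+K\cos\psi}<h .
\]
If $g\cos\psi\ge0$ held throughout one of the intervals, then $\psi$ would stay between two consecutive levels for a time $h$, with $\dot\psi\le-1-K|\cos\psi|$. The choice of $K$ excludes this. So each interval contains a time at which $g\cos\psi<0$. It follows that $\cos\psi$ changes sign at least $k$ times, and $\psi$ crosses at least $k$ distinct levels downward. Thus $\psi(s+T)\le\psi(s)-(k-1)\pi$, that is,
\begin{equation}\label{contr}
r(s+T)\le\lambda\,r(s),\qquad \lambda=e^{(\Omega T-(k-1)\pi)/2}<1 .
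\end{equation}

Now start with $|J-E|+|I|<\eta/2$ and $0<y(0)<y_2\le y_1$. As long as $\x$ has stayed in $\mathcal U$, \eqref{window} and \eqref{contr} give $\int_0^t|u|\le C\sqrt{y_2}/(1-\lambda)$. The drift conserves $J$ and $I$, so $|\dot J|+|\dot I|\le C|u|$. For small $y_2$ we get $|J-E|+|I|\le3\eta/4$, and $\x$ never leaves $\mathcal U$. Hence $u$ decays exponentially, and $\lim J(\x(t))\ge E-\eta>J^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C}]
Both plants are analytic and lossless, and $J$ is proper.

In (a), choose coordinates in which $M$ is the identity. Then $A$ is skew-symmetric and $g_1=\bm b^\top\x$. Controllability implies that $(\bm b^\top,A)$ is observable and that the eigenvalues of $A$ are simple. So Assumption~\ref{A1} holds, and Theorem~\ref{T2}(ii) gives convergence when $\Omega_1>\nu^*$. If $\Omega_1<\nu^*$, let $I$ be the squared distance to the invariant plane of the eigenvalues $\pm i\nu^*$, and take any $E>J^*$. Along the free motions in $\cS$, $g_1$ is a nonzero sinusoid of period $T_0=2\pi/\nu^*$.

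In (b), each level $E>J^*$ is a single periodic orbit, on which $g_1=bx_2$ has two zeros per period. They are simple, because $V'\ne0$ at the turning points. So Assumption~\ref{A1} holds and $\pi Z(T)/T\to2\pi/T_E$. Theorem~\ref{T2}(iii) gives convergence when $\Omega_1>\nu^*$. If $\Omega_1<\nu^*$, take $I\equiv0$, choose $E$ with $2\pi/T_E>\Omega_1$, and put $T_0=T_E$.

In both cases with $\Omega_1<\nu^*$, we have $\Omega_1T_0<2\pi$, and $g_1$ changes sign at least $2\ell-1$ times in $(0,\ell T_0)$ along every free motion in $\cS$. For large $\ell$, Theorem~\ref{T3} applies with $T=\ell T_0$ and $k=2\ell-1$.
\end{proof}
\end{appendices}

\end{document}
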